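# How much does finite dimension help the regularized extragradient method in bilevel optimization?

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the regularized proximal-extragradient method of Boţ, Chenchene and Hulett, with regularization of order $k^{-\delta}$, for minimizing a convex function over the solutions of a monotone inclusion. Under an Attouch–Czarnecki condition and for $\delta\le\frac12$, its last iterate is known to have inner gap $o(k^{-1/2})$ and outer error $o(k^{-(1/2-\delta)})$ in every Hilbert space. Under the same assumptions, we show that both exponents improve in $\mathbb R^d$. For fixed $\delta<\frac12$ and large $d$, the best possible improvement lies between $e^{-O(d\log d)}$ and $e^{-\Omega(d)}$, so no dimension-free improvement of these exponents exists. For $\frac12\le\delta<1$, the optimal outer exponent is $\Theta((1-\delta)/d)$. Each lower bound holds along a subsequence for one fixed problem whose Attouch–Czarnecki series vanishes term by term.

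**Key words.** bilevel optimization, extragradient method, last iterate, lower bounds, dimension dependence

## 1. Introduction

This paper concerns the problem

$$
\text{minimize } H(x):=h(x)+\hat h(x)\quad\text{subject to } x\in Z:=\operatorname{zer}(V+\partial\hat f), \tag{1}
$$

where $V$ is monotone and $h,\hat h,\hat f$ are convex. Fix $s,c,a>0$ and $0<\delta<1$. Put $\varepsilon_k:=c(k+a)^{-\delta}$, $\Phi_k:=V+\varepsilon_k\nabla h$ and $g_k:=\hat f+\varepsilon_k\hat h$. The method Bi-EG of Boţ, Chenchene and Hulett [3] is

$$
y_k=\operatorname{prox}_{sg_k}\big(x_k-s\Phi_k(x_k)\big),\qquad x_{k+1}=\operatorname{prox}_{sg_k}\big(x_k-s\Phi_k(y_k)\big).
$$

For a solution $x^*$ of (1), write $H^*:=H(x^*)$ and define the inner gap

$$
F(x):=\langle x-x^*,V(x)\rangle+\hat f(x)-\hat f(x^*)\ge0 .
$$

Under a summability condition originating in [1], and for $\delta\le\frac12$, Theorem 3.14 of [3] gives

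$$
\operatorname{dist}(0,V(x_k)+\partial\hat f(x_k))=O(k^{-\delta}),\quad F(x_k)=o(k^{-1/2}),\quad |H(x_k)-H^*|=o(k^{-(1/2-\delta)}). \tag{2}
$$

It gives no last-iterate outer estimate for $\delta>\frac12$.

Neighbouring results have the larger outer exponent $1-\delta$. It appears in one-sided bounds for averaged iterates [3, 12], and at the last iterate of the proximal-gradient method when the inner level is a minimization problem with suitable growth [2]. It also holds for the accelerated method of [4] under an analogous summability condition. This raises the question whether (2) describes Bi-EG or only its analysis, especially in finite dimension.

The standard lower bounds of order $k^{-1/2}$ use slow rotations [8, 9]. They concern other optimality measures and do not answer this question, since $F\equiv0$ when $V$ is linear and skew and $\hat f=0$. The closest dimension-dependent result we know is due to Zou [13]. It shows that the best-iterate exponent of optimistic multiplicative weights is positive in each dimension and at most exponentially small in the dimension. That work also chains blocks and applies a pigeonhole argument to scales. Its hard games depend on the horizon and exploit the entropic geometry.

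### 1.1. Contributions

Let $\gamma_d(\delta)$ be the supremum of all $\gamma$ such that

$$
|H(x_k)-H^*|=O\big(k^{-(1/2-\delta)_+-\gamma}\big)
$$

for every initial point and every problem in $\mathbb R^d$ satisfying Assumptions 1 and 2 below. Theorems 2.5 and 3.5 give the following.

- **An exponentially small gain for $0<\delta<\frac12$.** Let $Q:=\max\{3,\lceil 1/(1-2\delta)\rceil\}$. For $d\ge4Q+27$,
$$
\tfrac\delta2\,(12d+24)^{-d-3}\ \le\ \gamma_d(\delta)\ \le\ e^{-(d-4Q)/28}.
$$
The same bounds hold for the gain over $\frac12$ in the exponent of $F(x_k)$. Thus dimension $O_\delta(\log(1/\gamma))$ suffices to come within $\gamma$ of all three exponents in (2) at once.

- **A rate of order $1/d$ for $\frac12\le\delta<1$.** For $d\ge5$,
$$
\frac{1-\delta}{d+5}\ \le\ \gamma_d(\delta)\ \le\ \frac{4(1-\delta)}d .
$$

The dependence on the dimension therefore changes from exponential to polynomial exactly at $\delta=\frac12$. Moreover, for $d\ge5$ and any $\delta\in(0,1)$, Bi-EG cannot guarantee the outer exponent $1-\delta$ obtained in [4]. Our examples use a half-space constraint and a nonsmooth Lipschitz $\hat h$. For $\delta<\frac12$, we leave open a factor $\log d$ in $\log(1/\gamma_d(\delta))$.

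### 1.2. Standing assumptions and known estimates

We use the hypotheses of [3], with $\mathbb R^d$ as the underlying space.

**Assumption 1.** $V$ is monotone and $L_V$-Lipschitz with $sL_V<1$, and $h$ is convex with $L_{\nabla h}$-Lipschitz gradient. The functions $\hat f,\hat h$ are proper, convex and lower semicontinuous, $\partial g_k=\partial\hat f+\varepsilon_k\partial\hat h$, and $\partial\hat h$ is bounded on bounded subsets of its domain. Problem (1) has a solution, and each solution satisfies $0\in\partial H(x^*)+N_Z(x^*)$.

**Assumption 2 (Attouch–Czarnecki).** For each solution $x^*$ and each $p\in N_Z(x^*)$,

$$
\sum_k\big[F^*(\varepsilon_kp)-\sigma_Z(\varepsilon_kp)\big]=\sum_k\sup_x\big\{\varepsilon_k\langle p,x-x^*\rangle-F(x)\big\}<+\infty .
$$

Multiplying $V,\hat f,h,\hat h$ by $s$, we may take $s=1$ in all proofs. Let $L_k:=L_V+\varepsilon_kL_{\nabla h}$. Under Assumption 1, Lemma 3.2 of [3] and the convexity of $h$ give

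$$
\|x_{k+1}-x^*\|^2\le\|x_k-x^*\|^2-(1-L_k)\|x_k-y_k\|^2-2\big[F(y_k)+\varepsilon_k(H(y_k)-H^*)\big] \tag{3}
$$

whenever $L_k\le1$. Under both assumptions, Lemmas 3.3, 3.9, 3.11 and Proposition 3.12 of [3] show that $(x_k)$ is bounded and that, for large $k$,

$$
\|x_{k+1}-x_k\|+\|x_{k+1}-y_k\|\le Ck^{-1/2},\qquad F+2\varepsilon_{k-1}(H-H^*)\ge-C/k . \tag{4}
$$

Throughout, $T$ is a large integer. Constants $C$ and those hidden in $\lesssim$, $\gtrsim$, $\asymp$ are independent of $T$ and of the time variables.

## 2. Improved rates in finite dimension

In this section Assumptions 1 and 2 hold and, after a translation, $x^*=0$. Note that $H$ is Lipschitz on the bounded set of all $x_{k+1}$ and $y_k$.

### 2.1. Energy estimates

Define

$$
q_{k+1}:=x_{k+1}-x_k+\Phi_k(y_k)-\Phi_k(x_{k+1})\in-(\Phi_k+\partial g_k)(x_{k+1}),
$$

$$
D_k:=\|y_k-x_k-q_k\|+\|x_{k+1}-y_k\|,\qquad G_k:=\varepsilon_{k-1}|H(x_k)-H^*| .
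$$

For large $k$ we have $\|q_k\|\lesssim k^{-1/2}$, and both $q_k$ and $q_{k+1}$ lie within $D_k$ of $x_{k+1}-x_k$.

The first lemma adapts the monotonicity of the extragradient residual [5, 7] to a varying regularization. As in [3], outer values absorb the variation.

**Lemma 2.1.** There is $c_0>0$ such that, for all large $i\le j$,

$$
\|q_j\|^2+c_0\sum_{k=i}^{j-1}D_k^2\le\|q_i\|^2+Ci^{-1-\delta}.
$$

In particular, $\sum_{k\ge i}D_k^2\lesssim1/i$.

*Proof.* Put $u=y_k-x_k$, $v=x_{k+1}-x_k$ and $\epsilon'_k=\varepsilon_{k-1}-\varepsilon_k$. We have

$$
-q_k-\Phi_{k-1}(x_k)\in\partial g_{k-1}(x_k),\quad -u-\Phi_k(x_k)\in\partial g_k(y_k),\quad -q_{k+1}-\Phi_k(x_{k+1})\in\partial g_k(x_{k+1}).
$$

Test these subgradients at $y_k$, $x_{k+1}$ and $x_k$, respectively, and add. Since $\Phi_k$ is monotone and $h$ is convex,

$$
\langle q_{k+1},v\rangle-\langle q_k,u\rangle-\langle u,v-u\rangle\le\epsilon_k'\big(H(y_k)-H(x_k)\big).
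$$

Twice the left side equals

$$
\|q_{k+1}\|^2-\|q_k\|^2+\|q_k-u\|^2+\|v-u\|^2-\|q_{k+1}-v\|^2 .
$$

Now $\|q_{k+1}-v\|\le L_k\|v-u\|$ and $H(y_k)\le H(x_{k+1})+CD_k$. Young's inequality gives

$$
\|q_{k+1}\|^2-\|q_k\|^2+c_0D_k^2\le2\epsilon'_k\big(H(x_{k+1})-H(x_k)\big)+C(\epsilon'_k)^2 .
$$

Sum by parts, using that $\epsilon'_k\lesssim k^{-1-\delta}$ is decreasing and $H(x_k)$ is bounded. ∎

**Lemma 2.2.** Let $\mathcal G(i,n):=\sum_{k=i+1}^{i+n}G_k$. If all iteration indices below lie in $[T/4,4T]$, then

(i) $F(x_k)+G_k\le-3\langle q_k,x_k\rangle+C/T$;

(ii) $\langle q_i-q_j,x_i-x_j\rangle\le C\frac{|i-j|}T(G_i+G_j)$;

(iii) $\|x_{i+n}\|^2+\frac23\mathcal G(i,n)\le\|x_i\|^2+C\sqrt{n/T}$, and hence $\mathcal G(i,n)\lesssim1$;

(iv) $\|x_{i+n}-x_{j+n}\|^2\le\|x_i-x_j\|^2+C\sqrt{n/T}+C\frac{|i-j|}T\big(\mathcal G(i,n)+\mathcal G(j,n)\big)$.

*Proof.* Convexity gives $-\langle q_k,x_k\rangle\ge F(x_k)+\varepsilon_{k-1}(H(x_k)-H^*)$. This proves (i) if $H(x_k)\ge H^*$. Otherwise use $3(F-G_k)=F+G_k+2(F-2G_k)$ and (4).

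Monotonicity of $V+\partial\hat f$ and convexity of $H$ bound the left side of (ii) by $(\varepsilon_{j-1}-\varepsilon_{i-1})(H(x_i)-H(x_j))$, which proves (ii).

Finally, $\|x_k\|^2-\|x_{k-1}\|^2\le2\langle q_k,x_k\rangle+CD_{k-1}$, and the analogous inequality holds for $x_i-x_j$. By Lemma 2.1, any $n$ consecutive $D_k$ sum to $O(\sqrt{n/T})$. Summing and using (i) and (ii) gives (iii) and (iv). ∎

### 2.2. Two consequences of finite dimension

The next lemma is a quantitative form of the classical recurrence argument for contraction semigroups, cf. [6]. Put $\beta:=1/(2d+4)$.

**Lemma 2.3.** For $i,j\in[T/2,2T]$ and $1\le n\le T$,

$$
|\langle x_{i+n},x_{j+n}\rangle-\langle x_i,x_j\rangle|\lesssim(n/T)^\beta .
$$

*Proof.* We may assume that $r:=(n/T)^\beta$ is small. Two of the points $(x_{i-mn},x_{j-mn})\in\mathbb R^{2d}$ with $0\le m\le Cr^{-2d}$ are within distance $r$. Their time lag $p$ satisfies $n\le p\le Cr^{-2d}n=Cr^4T$. Moving forward by at most $Cr^4T$ steps with Lemma 2.2(iv), we get

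$$
\|x_{i+p}-x_i\|+\|x_{j+p}-x_j\|\lesssim r .
$$

Lemma 2.2(iii) then gives $\mathcal G(i,p)+\mathcal G(j,p)\lesssim r$.

Consider $\|x_{i+m}\|^2$, $\|x_{j+m}\|^2$ and $\|x_{i+m}-x_{j+m}\|^2$ for $0\le m\le p$. By (iii) and (iv), none of them increases by more than $Cr$ between any two indices. Their values at $0$ and $p$ differ by $O(r)$. Hence each is constant up to $O(r)$, and polarization finishes the proof. ∎

Let $N:=\sqrt T$, and consider the bounded, normalized mean velocities

$$
w_n(k):=N(x_{k+n}-x_k)/n .
$$

We use the scales

$$
K:=12d+24,\quad \eta:=T^{-3\delta K^{-d-3}},\quad A_j:=\eta^{K^j},\quad n_j:=\lceil NA_j\rceil,\quad n_j':=\lceil NA_{j+1}^{1/2}\rceil .
$$

Note that $K\beta=6$, $N^{-\beta}\le A_{d+2}$ and $T^{-\delta}\le\eta$.

**Lemma 2.4.** For large $T$ there is $j\in\{0,\dots,d\}$ such that $\|w_{n_j'}(k)-w_{n_j}(k)\|\le\eta$ for all $k\in[T/2,T]$.

*Proof.* Put $b_j:=w_{n_j'}-w_{n_j}$. Take $i<j\le d$, $k,k'\in[T/2,T]$ and $\ell:=\lceil NA_{i+1}^{3/4}\rceil$. Each $b_j(k)$ is a combination of three iterates with coefficients $O(A_{d+1}^{-1/2})$. Lemma 2.3 therefore gives

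$$
\langle b_i(k),b_j(k')\rangle=\frac1\ell\sum_{m=0}^{\ell-1}\langle b_i(k+m),b_j(k'+m)\rangle+O(N^{-\beta}/A_{d+1}).
$$

Here $b_i(k+m)=b_i(k)+O(\ell/n_i')$. Telescoping gives $\frac1\ell\sum_mw_n(k'+m)=w_\ell(k')+O(n/\ell)$, so the mean of $b_j(k'+m)$ is $O(n_j/\ell)$. Consequently

$$
|\langle b_i(k),b_j(k')\rangle|\lesssim A_{i+1}^{1/4}+A_{d+2}/A_{d+1}\lesssim\eta^3 .
$$

If each $b_j$ had norm greater than $\eta$ at some time, we would obtain $d+1$ unit vectors with pairwise inner products $O(\eta)$. Their Gram matrix would be invertible, which is impossible in $\mathbb R^d$. ∎

### 2.3. Convergence analysis

**Theorem 2.5.** Let Assumptions 1 and 2 hold in $\mathbb R^d$, let $0<\delta<1$, and put $\gamma:=\frac\delta2(12d+24)^{-d-3}$. Then

(i) $F(x_k)=O(k^{-1/2-\gamma})$ and $|H(x_k)-H^*|=O(k^{-(1/2-\delta)-\gamma})$;

(ii) $|H(x_k)-H^*|=O(k^{-(1-\delta)/(d+5)})$.

*Proof.* (i) Take $j$ from Lemma 2.4, and write $n=n_j$, $n'=n_j'$, $A=A_j$, $A'=A^{K/2}$ and $w=w_n(T)$. We show that $Nq_T$ is close to $w$, and that $w$ is nearly orthogonal to $x_T$.

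The interval $[T-A'T,T]$ contains $\gtrsim N$ disjoint blocks of length $n'$. On one of them $\sum D_m^2\lesssim1/(TN)$, so $N\sum D_m\lesssim\sqrt{A'}\le\eta$. At its first index $k$,

$$
Nq_k=w_{n'}(k)+O(\eta)=w_n(k)+O(\eta).
$$

Lemma 2.3 gives $\|w_n(k)\|^2=\|w\|^2+O(A'^\beta/A^2)$, and $A'^\beta/A^2=A\le\eta$. By Lemma 2.1,

$$
\|Nq_m\|^2\le\|w\|^2+C\eta\qquad(m\ge T). \tag{5}
$$

The mean of $Nq_m$ over $T\le m<T+n$ is $w+O(n^{-1/2})=w+O(\eta)$. By (5), the mean of $\|Nq_m-w\|^2$ is then $O(\eta)$. Hence there is $m\in[T+n/2,T+n)$ for which both $Nq_m$ and $w_{m-T}(T)$ equal $w+O(\sqrt\eta)$.

Lemma 2.2(ii) gives $\langle Nq_m-Nq_T,w_{m-T}(T)\rangle\le CT^{-\delta}$. It follows that $\langle Nq_T,w\rangle\ge\|w\|^2-C\sqrt\eta$, and (5) yields $\|Nq_T-w\|\lesssim\eta^{1/4}$.

By Lemma 2.3,

$$
2\langle w,x_T\rangle=\frac Nn\Big(\|x_{T+n}\|^2-\|x_T\|^2-\|x_{T+n}-x_T\|^2\Big)=O(N^{-\beta}/A+A)=O(\eta).
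$$

Thus $|\langle q_T,x_T\rangle|\lesssim\eta^{1/4}T^{-1/2}\le T^{-1/2-\gamma}$, and Lemma 2.2(i) proves (i).

(ii) Let $r:=T^{-(1-\delta)/(d+5)}$. Among the iterates with indices in $[T-r^4T,T]$, some $\gtrsim r^{d+4}T$ lie in one set of diameter $r$. Move the earliest of these indices to $T$ using Lemma 2.2(iv). This gives $\gtrsim r^{d+4}T$ lags $p\le T$ with $\|x_{T+p}-x_T\|\lesssim r$. Since $\mathcal G(T,T)\lesssim1$, one of them satisfies

$$
|H(x_{T+p})-H^*|\lesssim(T^{1-\delta}r^{d+4})^{-1}=r .
$$

The Lipschitz property of $H$ gives $|H(x_T)-H^*|\lesssim r$. ∎

## 3. Lower bounds

A rotation can keep a speed of almost $T^{-1/2}$ for $T$ iterations, but its velocity is tangential. To make $F(x_T)$ large, that speed must suddenly be turned towards the solution. Only a rotation of very small radius allows this, and the method damps such a rotation long before time $T$.

We therefore pass the speed along a chain of ever smaller rotations, called *flywheels*. Each is started shortly before $T$ by slowing down its predecessor. Rotations of unit radius, called *clocks*, make these abrupt transfers compatible with monotonicity. We first construct this motion as a curve, then realize it as a run of Bi-EG, and finally place infinitely many such runs in one problem.

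The auxiliary symbols of Section 2 are now reused. Put $M:=(\log T)^3$. We write $x\ll y$ for $x\lesssim y/M$, and $x\approx y$ if $M^{-C}\le x/y\le M^C$. Note that $e^{-M}$ is smaller than every power of $1/T$.

### 3.1. The curve

Fix integers $m\ge1$ and $0\le J\le m$, and let $n:=m+J$. The indices $1,\dots,m$ label clocks and $m+1,\dots,n$ label flywheels. Take numbers $\omega_l\ge1$ and $\rho_l>0$, $1\le l\le n$, bounded above and below by powers of $T$. Define

$$
A_l:=1\quad(l\le m),\qquad A_{m+j}:=\rho_j/M^2\quad(1\le j\le J),\qquad \underline l:=\max\{l-m-1,0\},
$$

$$
\theta_l:=\sqrt{\rho_l/A_l},\qquad\sigma_l:=\theta_l/\omega_l,\qquad\lambda_l:=A_l\omega_l\theta_l=\rho_l/\sigma_l,\qquad\rho_0=\sigma_0=\lambda_0:=1,
$$

$$
\kappa_0:=1/M,\qquad\kappa_j:=M/\sigma_j\quad(1\le j\le J),\qquad\kappa_n:=M^2\max\{1/\sigma_n,T^{1-\delta}\}.
$$

These data form a *cascade* if, as $T\to\infty$ and for $1\le l\le n$:

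- **(C1)** $\rho_l\ll\min\{A_l,\rho_{l-1},\lambda_{l-1}/\omega_l\}$ and $\lambda_l\ge M\lambda_{l-1}$.
- **(C2)** $\omega_l^2\ll T\kappa_{\underline l}$, $\ A_l\omega_l\ll\min\{T^{1/2},T^{1-\delta}\}$, and $\kappa_n\le T$.
- **(C3)** If $J\ge1$, then $\kappa_J\le\omega_{m+1}$. For $m<l<n$, the ratio $\omega_{l+1}/\omega_l$ is an integer and $A_{l+1}\omega_{l+1}\ll A_l\omega_l$.

In a cascade, $\sigma_l$ decreases and $\kappa_l$ increases with $l$.

Let $\mathcal W:=\{1,\dots,J\}\cup\{n\}$. On $[-2,0]$ define

$$
p_0=b_0:=e^{-\kappa_0t},\qquad p_l:=e^{\kappa_lt},\quad b_l:=\frac{\lambda_l}{M\kappa_l}p_l\quad(l\in\mathcal W),
$$

$$
r_l:=p_0\quad(l\le m),\qquad r_{m+j}:=A_{m+j}\big(p_{j-1}-\tfrac12p_j\big).
$$

In $\mathbb R\times\mathbb C^n=\mathbb R^{2n+1}$ put

$$
\xi(t):=\big(-\tfrac12e^{-t},\,r_1e^{\mathrm i\omega_1t},\dots,r_ne^{\mathrm i\omega_nt}\big),\qquad
\nu_l:=(1,e^{\mathrm i\theta_1},\dots,e^{\mathrm i\theta_l},0,\dots,0),
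$$

and $\phi_l:=\langle\nu_l,\xi\rangle$. The curve is

$$
X(t):=\xi(t)-\sum_{l\in\mathcal W}b_l(t)\nu_l .
$$

Fix $-2\le t'<t\le0$ and let $u:=t-t'$. Dots denote derivatives, a prime denotes evaluation at $t'$, and $\Delta f:=f-f'$. Set

$$
\chi_l:=|e^{\mathrm i\omega_lu}-1|^2,\quad B_l:=|\Delta b_l|,\quad\Gamma_l:=\sum_{i=0}^l\lambda_i\min\{u,\sigma_i\},\quad W:=\sum_{l\in\{0\}\cup\mathcal W}\kappa_lB_l\Gamma_l .
$$

We record some elementary bounds. For $l\in\mathcal W$ we have $\kappa_l\sigma_l\ge M$ and $B_l\le\frac{\lambda_l}M\min\{u,1/\kappa_l\}$. Also $B_0\lesssim u/M$. Since $\kappa_l$ and $\Gamma_l$ increase with $l$,

$$
B_l\ll\Gamma_l,\qquad\kappa_lB_lB_i\ll W\qquad(l,i\in\{0\}\cup\mathcal W). \tag{6}
$$

From $p_j\le p_{j-1}$, $A_{m+j}=b_j(0)$ and (C3),

$$
r_l\asymp A_lp_{\underline l}\le b_{\underline l},\qquad\kappa_{\underline l}\le\omega_l,\qquad|\dot r_l|\lesssim\omega_lr_l,\qquad|\ddot r_l|\lesssim\omega_l^2r_l . \tag{7}
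$$

Put $\bar B_l:=B_0$ for clocks and $\bar B_{m+j}:=B_{j-1}+B_j$. The radius $r_{m+j}$ is a combination of $b_{j-1}$ and $b_j$ with coefficients of modulus at most one. Hence

$$
|\Delta r_l|+|\Delta\dot r_l|/\omega_l\lesssim\bar B_l\ll\Gamma_{l-1},\qquad\kappa_{\underline l}\bar B_l^2+|\Delta r_l\,\Delta\dot r_l|\ll W. \tag{8}
$$

For real $f$ we have $|\Delta(fe^{\mathrm i\omega_lt})|^2=(\Delta f)^2+ff'\chi_l$. Taking $f=r_l$ and $f=\dot r_l$ shows that the component $\xi_l=r_le^{\mathrm i\omega_lt}$ satisfies

$$
|\Delta\dot\xi_l|^2\lesssim\omega_l^2\big(r_lr_l'\chi_l+\bar B_l^2\big). \tag{9}
$$

The first lemma says that, on $[-\sigma_l,0]$, the function $\phi_l$ exceeds all its earlier values by a definite margin.

**Lemma 3.1.** In a cascade, if $0\le l\le n$ and $t\ge-\sigma_l$, then $\Delta\phi_l\gtrsim\Gamma_l+\sigma_l|\Delta\dot\phi_l|$.

*Proof.* The case $l=0$ is clear, and we argue by induction. Let $\alpha:=\theta_l-\omega_lt\in[\theta_l,2\theta_l]$ and $\alpha':=\alpha+\omega_lu$. Then

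$$
\Delta\phi_l=\Delta\phi_{l-1}+r_l(\cos\alpha-\cos\alpha')+\Delta r_l\cos\alpha' .
$$

Here $r_l(t)\asymp A_l$ by (7), and $|\Delta r_l|\ll\Gamma_{l-1}$ by (8).

If $\omega_lu\le1$, then $\cos\alpha-\cos\alpha'\gtrsim\theta_l\omega_lu\ge\theta_l\sqrt{\chi_l}$.

If $\omega_lu>1$, then (C1) gives $A_l\theta_l^2=\rho_l\ll\lambda_{l-1}\min\{u,\sigma_{l-1}\}\le\Gamma_{l-1}$. With $y:=|1-e^{\mathrm i\alpha'}|\ge\sqrt{\chi_l}-2\theta_l$, we also have

$$
\cos\alpha-\cos\alpha'\ge\tfrac12y^2-2\theta_l^2\ge\theta_l\sqrt{\chi_l}-5\theta_l^2 .
$$

In both cases,

$$
\Delta\phi_l\gtrsim\Delta\phi_{l-1}+\lambda_l\min\{u,\sigma_l\}+A_l\theta_l\sqrt{\chi_l}.
$$

By (9), $\sigma_l|\Delta\dot\phi_l|\le\sigma_{l-1}|\Delta\dot\phi_{l-1}|+C(A_l\theta_l\sqrt{\chi_l}+\Gamma_{l-1})$. This completes the induction. ∎

**Lemma 3.2.** In a cascade, let $u\ge1/T$, $Y_l:=\kappa_{\underline l}r_lr_l'\chi_l$ and $\mathcal M(t,t'):=u^2+W+\sum_{l=1}^nY_l$. Then

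(i) $-\langle\Delta\dot X,\Delta X\rangle\gtrsim\mathcal M$;

(ii) $\|\Delta\dot X\|^2\ll T\mathcal M$, and $\|\ddot X(\tau)\|^2\ll T^3\mathcal M$ for $-2\le\tau\le\min\{t+1/T,0\}$;

(iii) on $[-2,0]$, $\ -\langle\dot X,X\rangle\gtrsim1+\dot b_n$ and $\|\dot X\|\ll\min\{T^{1/2},T^{1-\delta}\}$.

*Proof.* (i) We have

$$
-\langle\Delta\dot X,\Delta X\rangle=-\langle\Delta\dot\xi,\Delta\xi\rangle+\sum_{l\in\mathcal W}B_l(\kappa_l\Delta\phi_l+\Delta\dot\phi_l)-\sum_{l,i\in\mathcal W}\kappa_lB_lB_i\langle\nu_l,\nu_i\rangle .
$$

The last sum is $\ll W$ by (6). If $t\ge-\sigma_l$, the $l$-th term of the middle sum is $\gtrsim\kappa_lB_l\Gamma_l$ by Lemma 3.1. Otherwise $B_l\le e^{-M}$, so both that term and $\kappa_lB_l\Gamma_l$ are $\ll u^2$ in modulus.

The real coordinate of $\xi$ contributes $\gtrsim u^2$, which also dominates $\kappa_0B_0\Gamma_0$. The component $\xi_l$ contributes

$$
-\Delta\dot r_l\,\Delta r_l+E_l,\qquad E_l:=-\tfrac12(\dot r_lr_l'+r_l\dot r_l')\chi_l ,
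$$

and the first term is negligible by (8). For clocks, $E_l=Y_l$.

For $l=m+j$, put $Y_l^+:=\kappa_jA_l^2p_jp_j'\chi_l$. Differentiating $r_l$ and using $r_l\ge\frac12A_lp_{j-1}\ge\frac12A_lp_j$ gives

$$
E_{m+1}\ge\tfrac14Y_{m+1}^++Y_{m+1},\qquad E_l\ge\tfrac14Y_l^+-4Y_l\quad(l>m+1).
$$

Because $\omega_{l+1}/\omega_l$ is an integer, $\chi_{l+1}\le(\omega_{l+1}/\omega_l)^2\chi_l$. By (C3), this gives $Y_{l+1}\ll Y_l^+$. Hence $\sum E_l\gtrsim\sum Y_l$, and (i) follows.

(ii) By (9), (C2) and (8), $|\Delta\dot\xi_l|^2\ll T(Y_l+W)$. By (6), $(\kappa_lB_l)^2\ll TW$. This proves the first estimate.

For the second, (7) and $\kappa_n\le T$ give

$$
\|\ddot X(\tau)\|\lesssim1+\sum_l\omega_l^2r_l(t)+\sum_{l\in\mathcal W}\kappa_l^2b_l(t).
$$

Clearly $1\ll T^3u^2$. The other terms are bounded as follows.

- For $l\in\mathcal W$ we have $B_l\gtrsim\kappa_lb_l/T$. Thus $\kappa_l^4b_l^2\lesssim T^3\kappa_lB_l^2\ll T^3W$.
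- If $\omega_lu\le1$, then $r_l'\asymp r_l$ and $\chi_l\gtrsim\omega_l^2/T^2$. Thus $\omega_l^4r_l^2\ll T^3Y_l$ by (C2).
- If $\omega_lu>1$, then $B_{\underline l}\gtrsim r_l\kappa_{\underline l}/\omega_l$. Thus $\omega_l^4r_l^2\ll T^3\kappa_{\underline l}^3r_l^2/\omega_l^2\lesssim T^3W$ by (C2) and (6).

(iii) Here

$$
-\langle\dot X,X\rangle=-\langle\dot\xi,\xi\rangle+\sum_{l\in\mathcal W}b_l(\kappa_l\phi_l+\dot\phi_l)-\sum_{l,i\in\mathcal W}\dot b_lb_i\langle\nu_l,\nu_i\rangle .
$$

The flywheel radii and the $b_i$, $i\in\mathcal W$, are $o(1)$. So the first and last terms together are at least $\frac14-o(1)\sum_{l\in\mathcal W}\dot b_l$.

If $l\in\mathcal W$ and $t\ge-\sigma_l$, then $\phi_l=\min\{l,m\}-\frac12+o(1)\ge\frac13$ and $|\dot\phi_l|\lesssim\lambda_l\ll\kappa_l$. The $l$-th middle term is then $\gtrsim\dot b_l$. If $t<-\sigma_l$, both that term and $\dot b_l$ are $o(1)$.

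Finally, $\|\dot X\|\lesssim\max_lA_l\omega_l$, and (C2) applies. ∎

### 3.2. Realizing the curve by the algorithm

Write $x=(w,\zeta)\in\mathbb R^{d-1}\times\mathbb R$. From now on,

$$
h(x):=\zeta,\qquad\hat f:=\iota_{\{\zeta\ge0\}},\qquad C_\eta:=\{(w,\zeta):\zeta\ge\eta\|w\|\}.
$$

We use Kirszbraun's theorem [10]: a nonexpansive map from a subset of a Euclidean space into that space has a nonexpansive extension to the whole space. Its use for interpolating operators is standard in performance estimation [11].

**Proposition 3.3.** Fix a cascade, $d\ge2n+3$, $\varrho>0$, $\eta\in(0,1)$ and $k_0\in\mathbb N$, and let $\hat h=0$. For large $T$ there is a monotone operator $V^T$ that has Lipschitz constant $o(1)$ and vanishes on $C_\eta$, together with a run $x_k=(w_k,\zeta_k)$, $y_k=(\bar w_k,\bar\zeta_k)$ of Bi-EG, such that:

(i) $\zeta_{k_0}=0$ and $0<\|w_{k_0}\|\le\varrho$;

(ii) $\|\bar w_k\|,\|w_{k+1}\|\le\|w_k\|$ and $\bar\zeta_k,\zeta_{k+1}=o(1)$, uniformly in $k<T$;

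(iii) $\langle V^T(x_T),x_T\rangle\gtrsim\dfrac{\lambda_n}{MT}$, $\quad\zeta_T\gtrsim\dfrac{\lambda_n}{M\kappa_n}$, $\quad\|V^T(x_T)\|\ge\varepsilon_T$.

*Proof.* Extra coordinates can be left at zero, so let $d=2n+3$ and $w=(X,z)$.

*Step 1: the iterates.* Put $t_k:=-1+k/T$ and $X_k:=\varrho'X(t_k)$, with a constant $\varrho'>0$ chosen so that $\|X_k\|\le\varrho/2$. Let

$$
v_k:=X_k-X_{k-1},\quad f_k:=\dot b_n(t_k)/T,\quad f:=f_T=\frac{\lambda_n}{MT}\ge\frac1T,\quad f_\circ:=\max_{0\le k\le T}\|v_k\|/\eta .
$$

Lemma 3.2(iii) gives $f_\circ\ll\min\{T^{-1/2},\varepsilon_T\}$. Set $z_0:=\varrho/2$, $\zeta_0:=0$ and $\beta:=(\varepsilon_T-f_\circ)/z_0\asymp\varepsilon_T$. For $k<T$ define

$$
\begin{aligned}
\bar z_k&=z_k-\beta\zeta_k,&\bar\zeta_k&=\big(\zeta_k+f_k-\beta(z_0-z_k)-(\varepsilon_k-\varepsilon_T)\big)_+,\\
z_{k+1}&=z_k-\beta\bar\zeta_k,&\zeta_{k+1}&=\big(\zeta_k+f_{k+1}-\beta(z_0-\bar z_k)-(\varepsilon_k-\varepsilon_T)\big)_+ .
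\end{aligned}\tag{10}
$$

Put $w_k:=(X_k,z_k)$ and $\bar w_k:=(X_k+v_k,\bar z_k)$.

All subtracted terms in (10) are nonnegative. Summing geometric series gives

$$
\zeta_k,\bar\zeta_{k-1}\lesssim b_n(t_k)=f_kT/\kappa_n,\qquad z_0-z_k,\ z_0-\bar z_k\lesssim\beta f(T/\kappa_n)^2=o(1). \tag{11}
$$

Since $\beta T/\kappa_n\ll1$, the terms $\beta(z_0-z_k)$ and $\beta(z_0-\bar z_k)$ are $\ll f$. During the last $MT/\kappa_n$ steps we also have $\varepsilon_k-\varepsilon_T\ll1/T\le f$. Before those steps, (11) bounds the $\zeta$-coordinates by $Ce^{-M}$. Consequently

$$
|\zeta_{k+1}-\zeta_k|+|\bar\zeta_k-\zeta_k|\lesssim f\qquad(k<T). \tag{12}
$$

In each of the last $\lfloor T/\kappa_n\rfloor$ steps, $f_{k+1}\ge f/e$. Hence $\zeta_T\gtrsim fT/\kappa_n=\lambda_n/(M\kappa_n)$. For $k<k_0$ we have $f_{k+1}<\varepsilon_k-\varepsilon_T$, so $\zeta_{k_0}=0$.

Integrating Lemma 3.2(iii) over $[t_{k-1},t_k]$ and using $\|v_k\|^2\ll1/T$ gives

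$$
-\langle v_k,X_k\rangle\gtrsim1/T+f_k . \tag{13}
$$

Thus $\|X_{k+1}\|,\|X_k+v_k\|\le\|X_k\|$. This proves (i) and (ii).

*Step 2: interpolation.* In the $(X,\zeta)$-space, call $(X_k,\zeta_k)$ and, if $k\ge1$, $(X_{k-1}+v_{k-1},\bar\zeta_{k-1})$ the points of index $k$. Their $X$-parts differ by $v_k-v_{k-1}$. Assign to both the value

$$
U_k:=-(v_k,\ f_\circ+f_k),
$$

and assign the value $0$ to the cone $\{\zeta\ge\eta\|X\|\}$. We claim that any two assigned pairs $(P,U)$, $(P',U')$ satisfy

$$
\langle U-U',P-P'\rangle\ge c_1M\|U-U'\|^2 \tag{14}
$$

for a constant $c_1>0$. This is trivial for two points of the same index or two points of the cone.

Consider points of indices $i>j$, and put $\Sigma:=\int_{-1/T}^0\mathcal M(t_i+\tau,t_j+\tau)\,d\tau$. Lemma 3.2(ii) gives $\|v_i-v_j\|^2\ll\Sigma$, and $\|v_k-v_{k-1}\|^2\ll\Sigma$ for $k\le i$. Lemma 3.2(i) then gives

$$
-2\langle v_i-v_j,X_i-X_j\rangle=\|X_{i-1}-X_{j-1}\|^2-\|X_i-X_j\|^2-\|v_i-v_j\|^2\gtrsim\Sigma .
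$$

Replacing $X_i$ or $X_j$ by the other $X$-part of the same index changes the left side by $\ll\Sigma$.

Evaluate $\Gamma_n$ and $B_n$ at $(t_i,t_j)$. By (11) and (12), the $\zeta$-parts differ by at most $C\min\{f(i-j),b_n(0)\}\ll\Gamma_n$. Moreover,

$$
f_i-f_j=\kappa_nB_n/T\ll\Gamma_n,\qquad(f_i-f_j)\Gamma_n\lesssim\Sigma .
$$

So the last coordinate contributes $\ll\Sigma$ in modulus to both $\langle U-U',P-P'\rangle$ and $\|U-U'\|^2$. This proves (14) for such pairs.

Now let $P$ have index $k$ and let $P'$ lie in the cone. The choice of $f_\circ$ gives $\langle U_k,P'\rangle\le0$. Since $f_\circ+f\ll\kappa_n/T$, (11) shows that the last coordinate contributes $\ll f_k$ in modulus to $\langle U_k,P\rangle$. Using (13) and $\|v_k\|\,\|v_k-v_{k-1}\|\ll1/T$, we obtain

$$
\langle U_k,P\rangle\gtrsim1/T+f_k,\qquad\|U_k\|^2\ll1/T+f_k . \tag{15}
$$

This completes the proof of (14).

By (14), the map $P\mapsto P-2c_1MU$ is well defined and nonexpansive. Kirszbraun's theorem therefore extends $U$ to a monotone operator with Lipschitz constant at most $1/(c_1M)$.

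*Step 3: a planar operator.* Let $\vartheta$ be the polar angle in the $(z,\zeta)$-plane, $\eta':=\arctan\eta$, and $\mathcal Q$ the convex sector $0\le\vartheta\le\pi-\eta'$. Its polar cone $\mathcal Q^\circ$ is the sector $\frac{3\pi}2-\eta'\le\vartheta\le\frac{3\pi}2$.

Choose a smooth $2\pi$-periodic function $\psi$ that equals $-1$ on $[0,\eta'/2]$, equals $0$ on $[\eta',\pi-\eta']$, and decreases only inside $\mathcal Q^\circ$. Define

$$
S(z,\zeta):=\psi(\vartheta)(-\zeta,z)+\|\dot\psi\|_\infty(\mathrm{Id}-\operatorname{proj}_{\mathcal Q})(z,\zeta).
$$

This map is Lipschitz. The symmetric part of the Jacobian of the first summand has eigenvalues $0$ and $\dot\psi(\vartheta)$. The map $\mathrm{Id}-\operatorname{proj}_{\mathcal Q}$ is monotone and equals $\mathrm{Id}$ on $\mathcal Q^\circ$. Hence $S$ is monotone. It vanishes for $\zeta\ge\eta|z|$, and equals $(\zeta,-z)$ for $0\le\vartheta\le\eta'/2$.

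*Step 4: conclusion.* Let $V^T:=U(X,\zeta)+\beta S(z,\zeta)$, each summand acting in its own coordinates. This operator is monotone, vanishes on $C_\eta$, and has Lipschitz constant $o(1)$.

By (11), $S(z,\zeta)=(\zeta,-z)$ at all points constructed in Step 1. Substitution, using $\beta z_0+f_\circ=\varepsilon_T$, shows that these points form a run of Bi-EG.

The skew term does not contribute to $\langle V^T(x_T),x_T\rangle$, so (15) bounds this quantity below by a multiple of $f$. The last coordinate of $-V^T(x_T)$ is $\varepsilon_T+f-\beta(z_0-z_T)\ge\varepsilon_T$. This proves (iii). ∎

### 3.3. One problem for infinitely many horizons

**Proposition 3.4.** Suppose a cascade has $2n+3\le d$, $\lambda_n\approx T^{\ell}$ and $\kappa_n\approx T^{1-\delta}$. Then there are a problem in $\mathbb R^d$ satisfying Assumptions 1 and 2 and a run of Bi-EG such that, along a subsequence,

$$
F(x_k)\ge k^{\ell-1-o(1)},\quad H(x_k)-H^*\ge k^{\ell-1+\delta-o(1)},\quad\operatorname{dist}(0,V(x_k)+\partial\hat f(x_k))\ge\varepsilon_k/2 .
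$$

The solution is unique, and all terms of the series in Assumption 2 are zero.

*Proof.* Fix $x_0$. We construct

$$
V=\sum_{i\ge1}V_i,\qquad\hat h(w,\zeta)=\sum_{i\ge1}\mu_i\operatorname{dist}(w,\mathcal D_i).
$$

Here $V_i$ is monotone and $2^{-i-1}$-Lipschitz, $0<\mu_i\le2^{-i}$, and the $\mathcal D_i\subset\mathbb R^{d-1}$ are nested closed balls whose radii tend to zero.

Stage $i$ also produces an index $k_i>k_{i-1}$ and a point $o_i\in\operatorname{int}\mathcal D_i$. We maintain two properties. First, $V_i$ vanishes on a translate $\mathcal C_i$ of $C_{2^{-i}}$ whose interior contains $(o_i,0)$. Second, the run for the partial sums satisfies, for $o=o_i$ and all $k=k_j$ with $1\le j\le i$,

$$
\langle V(x_k),x_k-(o,0)\rangle>k^{\ell-1-1/j},\qquad\zeta_k>k^{\ell-1+\delta-1/j},\qquad\|V(x_k)\|>\varepsilon_k/2 . \tag{16}
$$

Finitely many iterates depend continuously on $(V,\hat h)$ under locally uniform convergence. Thus (16) survives sufficiently small changes of $V$, $\hat h$ and $o$. Start with empty sums and $o_0=0$. Stage $i$ has three steps.

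*(a) Bring the run to rest.* Choose a ball $\mathcal D_i$ centred at $o_{i-1}$, of radius at most $2^{-i}$. For $i\ge2$, take it so small that $\mathcal D_i\subset\operatorname{int}\mathcal D_{i-1}$, that $\mathcal D_i\times\{0\}\subset\operatorname{int}\mathcal C_{i-1}$, and that the inequalities (16) obtained so far hold for every $o\in\mathcal D_i$. Add $\mu_i\operatorname{dist}(\cdot,\mathcal D_i)$ to $\hat h$, with $\mu_i$ small enough to preserve them.

The current problem has solution set $\mathcal D_i\times\{0\}$ and optimal value zero. Near this set, $V=0$ and $\hat h=\mu_i\operatorname{dist}(\cdot,\mathcal D_i)$.

By (3), the run is Fejér monotone with respect to the solution set, $\|x_k-y_k\|\to0$, and $\sum\varepsilon_kH(y_k)<\infty$. Since $\sum\varepsilon_k=\infty$, some cluster point is a solution. The run therefore converges to a solution $(w^\circ,0)$.

Eventually each step lowers $\zeta$ by $\varepsilon_k$ and lowers $\operatorname{dist}(w,\mathcal D_i)$ by $\mu_i\varepsilon_k$, until they vanish. So there is $k^\circ\ge1$ with $x_k=y_k=(w^\circ,0)$ for all $k\ge k^\circ-1$.

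*(b) Insert a new run.* Choose a compact convex neighbourhood $E$ of $w^\circ$ relative to $\mathcal D_i$, a continuous unit vector field $\nu$ on $E$, and $\varrho>0$, such that

$$
\bar B(w-r\nu(w),r)\subset\mathcal D_i\qquad(w\in E,\ 0<r\le\varrho).
$$

The outward radial field works if $w^\circ$ is not the centre of $\mathcal D_i$, and a constant field works if it is. We take $E$ so small that $\nu(E)$ lies in an open hemisphere.

Apply Proposition 3.3 with $\eta=2^{-i}$ and $k^\circ$ in place of $k_0$. Let $\tilde w$ be the $w$-part of its iterate at time $k^\circ$, and put $r:=\|\tilde w\|$. Choose rigid motions of $\mathbb R^{d-1}$, continuous in $w\in E$, that send $\tilde w$ to $w$ and $0$ to $w-r\nu(w)$. Transport $V^T$ and its run by these motions, leaving $\zeta$ unchanged. The resulting operators $V^T_w$ tend to zero locally uniformly as $T\to\infty$, uniformly in $w$.

Run Bi-EG from $x_0$ with $V+V_w^T$. The argument of the proximal step that produces $x_{k^\circ}$ tends to $(w^\circ,-\varepsilon_{k^\circ-1})$. Near this point, the proximal map is the projection onto $\mathcal D_i\times\{0\}$. Thus, for large $T$, we have $x_{k^\circ}=(\Theta(w),0)$ for a continuous map $\Theta:E\to E$. Brouwer's theorem gives $w$ with $\Theta(w)=w$.

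For this $w$, the actual and transported runs meet at time $k^\circ$. By Proposition 3.3(ii), until time $T$ the transported run stays where the old operator vanishes and where $\hat h$ is minimal. The proximal map of $\hat h$ fixes such points, so the two runs coincide up to time $T$.

Put $k_i:=T$ and $o_i:=w-r\nu(w)$. For large $T$, Proposition 3.3(iii) gives (16) for $j=i$, and the earlier inequalities persist.

*(c) Lower the cone.* Let $V_i:=V_w^T(\,\cdot+(0,\tau))$, with $\tau>0$ small enough to preserve (16). It vanishes on $\mathcal C_i:=(o_i,-\tau)+C_{2^{-i}}$, whose interior contains $(o_i,0)$. This completes stage $i$.

Let $\{o^*\}=\bigcap_i\mathcal D_i$ and $x^*:=(o^*,0)$. All summands vanish at $x^*$, so both series converge locally uniformly. The limit $V$ is monotone and $\frac12$-Lipschitz, and $\hat h$ is convex and $1$-Lipschitz.

On $\{\zeta\ge0\}$ we have $H\ge\zeta\ge0$, and $H$ vanishes only at $x^*\in Z$. So $x^*$ is the unique solution. The sum rules in Assumption 1 hold because $h$ and $\hat h$ are continuous. The inequalities (16) pass to the limit with $\ge$ and $o=o^*$. Since $\zeta_{k_j}>0$, they give the three claimed bounds.

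It remains to check Assumption 2. We have $x^*\in\operatorname{int}\mathcal C_i$, so $V_i$ vanishes both near $x^*$ and on $x^*+C_{2^{-i}}$. A direction $v$ with positive last coordinate belongs to all but finitely many of the cones $C_{2^{-i}}$. Hence $x^*+tv\in Z$ for small $t>0$.

Consequently every $p\in N_Z(x^*)$ has the form $(0,-\tau)$ with $\tau\ge0$. For such $p$,

$$
\sup_{\zeta\ge0}\{-\varepsilon_k\tau\zeta-F(w,\zeta)\}=0 .\qquad∎
$$

### 3.4. Choice of the parameters

It remains to exhibit cascades.

**Theorem 3.5.** Fix $s,c,a>0$. In each of the following cases there are a problem in $\mathbb R^d$ satisfying Assumptions 1 and 2 and a run of Bi-EG with the stated behaviour.

(i) Let $0<\delta<1$, $d\ge5$ and $\bar\delta:=\min\{\frac12,1-\delta\}$. Along a subsequence,

$$
H(x_k)-H^*\ge k^{-(1/2-\delta)_+-4\bar\delta/d-o(1)} .
$$

(ii) Let $0<\delta<\frac12$, $Q:=\max\{3,\lceil1/(1-2\delta)\rceil\}$, $d\ge4Q+27$ and $\gamma:=e^{-(d-4Q)/28}$. For infinitely many $k$, simultaneously,

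$$
\operatorname{dist}(0,V(x_k)+\partial\hat f(x_k))\gtrsim k^{-\delta},\qquad F(x_k)\ge k^{-1/2-\gamma},\qquad H(x_k)-H^*\ge k^{-(1/2-\delta)-\gamma}.
$$

*Proof.* For a clock, prescribing $\rho_l$ and $\lambda_l$ determines $\omega_l=\lambda_l/\sqrt{\rho_l}$. The condition $\rho_l\ll\lambda_{l-1}/\omega_l$ then reads

$$
\lambda_l\sqrt{\rho_l}\ll\lambda_{l-1}. \tag{17}
$$

(i) Take $J=0$, $m=\lfloor(d-3)/2\rfloor$ and

$$
R:=T^{2\bar\delta/(m+2)},\qquad\rho_l:=R^{-1}M^{-2l},\qquad\lambda_l:=R^{l/2}.
$$

Then (17) and (C1) hold. The largest frequency is $\approx R^{(m+1)/2}$, which is below $T^{\bar\delta}$ by a power of $T$. Also $1/\sigma_n\approx T^{\bar\delta}$, so $\kappa_n\approx T^{1-\delta}$ and (C2) holds. Condition (C3) is void. Apply Proposition 3.4 with $\ell=\bar\delta-2\bar\delta/(m+2)$, and use $m+2\ge d/2$.

(ii) Take

$$
I:=\lfloor(d-4Q-3)/8\rfloor\ge3,\qquad J:=2I,\qquad m:=J+2Q,\qquad R:=T^{1/(2Q)} .
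$$

Then $2n+3=8I+4Q+3\le d$. The increasing sequence

$$
\alpha_j:=\frac1{1+(4/3)^{I-j}},\qquad0\le j\le J,
$$

satisfies

$$
\alpha_j<\tfrac43\alpha_{j-1},\qquad1-\alpha_j>\tfrac34(1-\alpha_{j-1}),\qquad\alpha_0=1-\alpha_J<\min\{\tfrac13,(\tfrac34)^I\}. \tag{18}
$$

Choose the parameters as follows.

- For $l\le J$, let $\rho_l:=R^{-\alpha_l}$ and $\lambda_l:=R^{2(\alpha_l-\alpha_0)}$.
- For $l>J$, let $\rho_l:=R^{-1}M^{-2l}$.
- Let $\lambda_J,\dots,\lambda_m$ be the geometric progression ending at $\lambda_m:=R^{Q-1}$.
- Let $\omega_{m+j}$ be a power of two within a factor two of $R^{Q-2\alpha_0+\alpha_j}M^{-j}$.

It follows that

$$
A_{m+j}\omega_{m+j}\asymp R^{Q-2\alpha_0}M^{-j-2},\qquad\lambda_{m+j}\approx R^{Q-2\alpha_0-(1-\alpha_j)/2},\qquad\kappa_j\approx R^{3\alpha_j-2\alpha_0}
$$

for $1\le j\le J$.

*Condition (C1).* The relations $\rho_l\ll A_l$ and $\rho_l\ll\rho_{l-1}$ are immediate. The exponents of the $\lambda_l$ increase strictly, where at $l=m+1$ we use $2\alpha_0-\alpha_1/2<\frac12$.

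For $l\le J$, (17) follows from $2(\alpha_l-\alpha_{l-1})<\alpha_l/2$. For $J<l\le m$, it holds because the exponent of $\lambda_l$ grows by less than $\frac12$ per step. For flywheels, $\rho_l\omega_l\ll\lambda_{l-1}$ follows from $\alpha_1<2\alpha_0$ when $j=1$, and from $1-\alpha_j>\frac12(1-\alpha_{j-1})$ when $j\ge2$. All these inequalities follow from (18).

*Condition (C2).* Recall that $\sqrt T=R^Q$. Up to logarithms, the clock frequencies are at most $R^{Q-1/2}$. The exponents of $\omega_{m+1}$ and of all flywheel speeds $A_l\omega_l$ are also less than $Q$. For $j\ge2$, the relation $\omega_{m+j}^2\ll T\kappa_{j-1}$ follows from $2\alpha_j<3\alpha_{j-1}$.

Finally, $\lambda_n\approx R^{Q-5\alpha_0/2}$, so $1/\sigma_n\le R^{Q+1}\le T^{1-\delta}$ by the choice of $Q$. Thus $\kappa_n=M^2T^{1-\delta}\le T$.

*Condition (C3).* We have $\kappa_J\le\omega_{m+1}$ because $Q\ge3$. The flywheel frequencies are increasing powers of two, and consecutive speeds have ratio $\asymp1/M$.

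Proposition 3.4 now applies with $\ell=\frac12-\frac{5\alpha_0}{4Q}$. Since $I\ge(d-4Q-10)/8$,

$$
\frac{5\alpha_0}{4Q}<\frac5{12}\Big(\frac34\Big)^I<\Big(\frac34\Big)^{(d-4Q)/8}<\gamma .
$$

The strict inequality absorbs the $o(1)$ terms and the constant factor from the normalization $s=1$. ∎

## References

[1] H. Attouch, M.-O. Czarnecki. Asymptotic behavior of coupled dynamical systems with multiscale aspects. *J. Differential Equations* 248 (2010).

[2] R. I. Boţ, E. Chenchene, E. R. Csetnek, D. A. Hulett. Accelerating diagonal methods for bilevel optimization: unified convergence via continuous-time dynamics. arXiv:2505.14389.

[3] R. I. Boţ, E. Chenchene, D. A. Hulett. Regularized extragradient method for structured bilevel optimization in continuous and discrete time. arXiv:2608.29181.

[4] R. I. Boţ, E. Chenchene, D. A. Hulett. Fast diagonal methods for convex optimization over monotone inclusions. arXiv:2612.00366.

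[5] Y. Cai, A. Oikonomou, W. Zheng. Finite-time last-iterate convergence for learning in multi-player games. *NeurIPS* (2022).

[6] C. M. Dafermos, M. Slemrod. Asymptotic behavior of nonlinear contraction semigroups. *J. Funct. Anal.* 13 (1973).

[7] E. Gorbunov, N. Loizou, G. Gidel. Extragradient method: $O(1/K)$ last-iterate convergence for monotone variational inequalities and connections with cocoercivity. *AISTATS* (2022).

[8] N. Golowich, S. Pattathil, C. Daskalakis, A. Ozdaglar. Last iterate is slower than averaged iterate in smooth convex-concave saddle point problems. *COLT* (2020).

[9] G. Gu, J. Yang. Optimal nonergodic sublinear convergence rate of proximal point algorithm for maximal monotone inclusion problems. arXiv:1904.05495.

[10] M. D. Kirszbraun. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.* 22 (1934).

[11] E. K. Ryu, A. B. Taylor, C. Bergeling, P. Giselsson. Operator splitting performance estimation: tight contraction factors and optimal parameter selection. *SIAM J. Optim.* 30 (2020).

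[12] S. Samadi, F. Yousefian. Improved guarantees for optimal Nash equilibrium seeking and bilevel variational inequalities. *SIAM J. Optim.* 35 (2025).

[13] Z. Zou. Dimension-dependent best-iterate convergence of optimistic multiplicative weights. arXiv:2612.26146.
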